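\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[page]{appendix}
\usepackage{fullpage}

\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Em}{\mathit{Em}}
\newcommand{\Size}{\mathit{Size}}
\newcommand{\MEC}{\mathit{MEC}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\textbf{A Short Proof for Counting Markov Equivalent DAGs\\ Using Blocks of a Clique Tree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class. Ghassami, Salehkaleybar, Kiyavash and Zhang showed that an \emph{emission condition} on a clique tree identifies the edges whose directions are fixed by the choice of a root vertex. They deduced that the size of the class can be computed in time $O(p^{\Delta+2})$ for graphs with $p$ vertices and maximum degree $\Delta$. We give a short proof of both results from the definition of a clique tree. We cut the tree into blocks by comparing separators, and one induction shows that the root fixes the edges between blocks and nothing else. With one further identity, the same argument gives the size of the class as a sum over cliques minus a sum over separators. This formula can be evaluated in $O(p^3)$ arithmetic operations, which gives a short proof of the theorem of Wien\"obst, Bannach and Li\'skiewicz that no degree bound is needed.
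\end{abstract}

\section{Introduction}

In a causal model, the edges of a directed acyclic graph (DAG) record which variables act directly on which others. DAGs that impose the same conditional independencies form a Markov equivalence class (MEC), and independence tests cannot tell them apart. The size of the class therefore measures how much of the causal structure remains to be learned.

He, Jia and Yu \cite{HJY15} computed this size recursively, by choosing a root vertex and counting on the components that remain undirected. Ghassami, Salehkaleybar, Kiyavash and Zhang \cite{GSKZ19} carried out the recursion on a clique tree. Their main result is a characterization of the edges directed by the root (their Theorem~1), with the resulting bound $O(p^{\Delta+2})$ on the running time (their Theorem~3). Their proof of the characterization is a recursion over distance levels. It relies on a lemma of \cite{BT17}, an analysis of orientation rules from \cite{HG08}, and the theorem of \cite{HJY15} that a rooted essential graph is a chain graph. Talvitie and Koivisto \cite{TK19} handled bounded clique size by a different dynamic program. Wien\"obst, Bannach and Li\'skiewicz \cite{WBL21,WBL23} obtained polynomial time for all graphs by choosing a whole clique as the root. They find the undirected components by analyzing a graph search. To count each DAG once, they count permutations with forbidden prefixes and introduce, for each DAG, a partial order on the maximal cliques.

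In this paper, we partition the vertices into \emph{blocks} before considering any orientation. Each block is completely joined to a clique of earlier vertices and has no other earlier neighbors. We use this for two purposes.

{\bf (a) The main result of \cite{GSKZ19}:} In Section~\ref{sec:count} we prove the characterization and the running time at full strength, together with the edge cut theorem of that paper. We import only the standard reduction to chordal graphs and the existence of clique trees (Propositions~\ref{prop:red} and~\ref{prop:tree}). No distance levels, graph searches, completeness of orientation rules or results on rooted essential graphs are needed. The proof is in Appendices~\ref{app:first}--\ref{app:time}.

{\bf (b) Removing the degree bound:} In Section~\ref{sec:all}, which (a) does not use, we show that every DAG in the class has exactly one more ancestral clique than ancestral separators in the tree. This replaces both the forbidden prefixes and the partial orders of \cite{WBL21}.

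We claim no novelty for the blocks themselves. They are closely related to the flowers of \cite{WBL21}, the residuals of \cite{SMG20}, and especially the super cliques of Liu, He and Guo \cite{LHG25}, who read the undirected components off a rooted clique tree to speed up the algorithm of \cite{WBL23}. The product formula \eqref{eq:prod} is due to \cite{HJY15} for a root vertex and to \cite{WBL21} for a root clique, where directions are also propagated by the first rule of Meek \cite{Mee95}. The decrease of degrees in the recursion is from \cite{GSKZ19}, and the linear bound on the number of subproblems is from \cite{WBL21}. All of these are proved below. Our contribution is the direct argument and the signed formula \eqref{eq:signed}, which we have not seen elsewhere.

\section{Definitions and Problem Description}

A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$. For an undirected connected chordal graph (UCCG) $G$, let $\MEC(G)$ be the set of its acyclic orientations without v-structures, and let $\Size(G)=|\MEC(G)|$. Having no v-structure means that the parents of each vertex form a clique.

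The \emph{union} of a set of DAGs with a common skeleton has $u\to v$ if all of them do, and has $u-v$ if both directions occur. Its \emph{chain components} are the components left when the directed edges are deleted. The union $G^*$ of a MEC is its \emph{essential graph}, and $\Size(G^*)$ is the size of the MEC.

\begin{proposition}[\cite{AMP97,HG08}]\label{prop:red}
The chain components $G_1,\dots,G_c$ of $G^*$ are UCCGs. The members of the MEC are obtained by orienting each $G_i$, independently, as a member of $\MEC(G_i)$. In particular, $\Size(G^*)=\prod_i\Size(G_i)$.
\end{proposition}

Hence we work with a UCCG $G$. A \emph{root} of a DAG is a vertex without parents. A vertex set is \emph{ancestral} if no edge enters it from outside, so $r$ is a root exactly when $\{r\}$ is ancestral. Let $G^{(r)}$ be the union of the members of $\MEC(G)$ with root $r$, and let $\Size(G^{(r)})$ be their number. The next lemma is known \cite{HJY15}. We prove it, and all later results, in the appendices.

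\begin{lemma}\label{lem:root}
Every vertex is a root of some member of $\MEC(G)$, and every member has exactly one root. Hence $\Size(G)=\sum_r\Size(G^{(r)})$.
\end{lemma}

As in \cite{GSKZ19}, an arithmetic operation counts as one step. All integers that occur have $O(p\log p)$ bits.

\section{Calculating the Size of a MEC}\label{sec:count}

A \emph{clique tree} of $G$ is a tree $T$ whose nodes are cliques of $G$, such that for every clique $X$ of $G$ the nodes containing $X$ form a non-empty subtree. It is \emph{proper} if its nodes are exactly the maximal cliques. The \emph{label} of an edge $KK'$ of $T$ is $K\cap K'$.

\begin{proposition}[\cite{BP93}]\label{prop:tree}
A UCCG with $n$ vertices has a proper clique tree, which can be found in time linear in the size of the graph. Every such tree has at most $n$ nodes and non-empty labels.
\end{proposition}

We root a proper clique tree in one of three ways: at one of its nodes, at a new node $\{r\}$ attached to a node containing $r$ (when $n\ge2$), or at a new node $K\cap K'$ inserted on an edge $KK'$. The result is always a clique tree. Call its root $R$.

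For a node $K\neq R$, the \emph{separator} $\Sep(K)$ is the label of the edge above $K$, and $\Sep(R)=\emptyset$. The \emph{residual} $\Res(K)=K\setminus\Sep(K)$ is never empty. Let $K_v$ be the highest node containing the vertex $v$. It is the only node with $v$ in its residual. A node containing both $u$ and $v$ lies at or below both $K_u$ and $K_v$, so the lower of these two contains $u$ and $v$. Thus
\begin{equation}\label{eq:top}
\text{if $u$ is adjacent to $v$ and $K_u$ is not a proper descendant of $K_v$, then $u\in K_v$.}
\end{equation}

\begin{definition}[Heads and blocks]\label{def:block}
For a node $H\neq R$, let $T_H$ be the largest subtree containing $H$ in which every label strictly contains $\Sep(H)$. It omits the edge above $H$, so $H$ is its highest node. The children of $R$ are \emph{heads}. Recursively, if $H$ is a head, so is every node outside $T_H$ whose parent is in $T_H$. The \emph{block} of a head $H$ is $B_H=\bigcup_{K\in T_H}\Res(K)$.
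\end{definition}

The subtrees of the heads partition the nodes other than $R$. Hence $R$ and the blocks partition $V(G)$, and we call these sets \emph{parts}. We list $R$ first and then the blocks, by non-decreasing depth of their heads. Moving down the tree never leads to an earlier part.

\begin{lemma}\label{lem:block}
Let $H$ be a head.
\begin{itemize}
\item[(i)] $G[B_H]$ is a UCCG. The neighbors of any $v\in B_H$ in earlier parts are exactly the vertices of $\Sep(H)$, and they lie in $\Sep(K_v)$.
\item[(ii)] If $u\in B_H$ and $u\in K_v$, then $v\in B_H$ if and only if $\Sep(H)\subseteq\Sep(K_v)$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:block} concerns only the tree. The next lemma turns it into a description of the orientations.

\begin{lemma}\label{lem:factor}
An orientation $D$ of $G$ is a member of $\MEC(G)$ with $R$ ancestral if and only if every edge between two parts points to the later part, and $D[B]\in\MEC(G[B])$ for every part $B$. Hence the number of members of $\MEC(G)$ in which $R$ is ancestral is
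\begin{equation}\label{eq:prod}
A(R)=|R|!\prod_{H\text{ head}}\Size(G[B_H]).
\end{equation}
\end{lemma}

Now take $R=\{r\}$, attached to any node containing $r$ of any proper clique tree. That node gets the separator $\{r\}$, as in the convention of \cite{GSKZ19}.

\begin{definition}[Emission condition \cite{GSKZ19}]
The \emph{emission set} $\Em(K)$ consists of those $u\in\Sep(K)$ for which $u\to v\in G^{(r)}$ for all $v\in\Res(K)$. A vertex $u$ satisfies the \emph{emission condition} in $K$ if $u\in\Sep(K)$, and either $u=r$ or $\Em(K_u)\not\subseteq\Sep(K)$.
\end{definition}

Parts (ii) and (iii) of the following theorem are Theorems~1 and~2 of \cite{GSKZ19}.

\begin{theorem}\label{thm:main}
Let $G$ be a UCCG with at least two vertices, and let $R=\{r\}$.
\begin{itemize}
\item[(i)] The chain components of $G^{(r)}$ are $\{r\}$ and the graphs $G[B_H]$. For every head $H$ and every $K\in T_H$, we have $\Em(K)=\Sep(H)$.
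\item[(ii)] The edge $u\to v$ belongs to $G^{(r)}$ exactly when the emission condition holds for $u$ in $K_v$.
\item[(iii)] Suppose $K\ne R$ and $\Em(K)=\Sep(K)$. Let $W$ be the union of the residuals of $K$ and its descendants. Then every edge between $W$ and $V(G)\setminus W$ is directed in $G^{(r)}$ from $\Sep(K)$ to $W$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:1}
Let $G$ have the maximal cliques $K_1=\{1,2,3\}$ and $K_2=\{2,3,4\}$, as in Example~1 of \cite{GSKZ19}. For $r=1$, the label $\{2,3\}$ does not contain $\Sep(K_1)=\{1\}$. Both cliques are heads, the blocks are $\{2,3\}$ and $\{4\}$, and $\Size(G^{(1)})=2$. For $r=2$, the label strictly contains $\{2\}$. The only block is the path $1-3-4$, and $\Size(G^{(2)})=3$. By symmetry, $\Size(G)=2+3+3+2=10$.
\end{example}

\subsection{Algorithm}

Algorithm~\ref{alg:size} is the recursion of \cite{GSKZ19}. It is correct by Lemma~\ref{lem:root}, equation~\eqref{eq:prod} and Theorem~\ref{thm:main}. The MEC size calculator of that paper also splits the top-down pass at the cuts of Theorem~\ref{thm:main}(iii), so that stored values can be reused. Reuse only removes recursive calls, so we bound the case in which nothing is reused, as is done there.

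\begin{algorithm}[ht]
\caption{Counting by choosing a root}\label{alg:size}
\begin{algorithmic}[1]
\Function{Size}{$G$}
\State If $G$ has one vertex, {\bf return} $1$. Otherwise build a proper clique tree.
\For{$r\in V(G)$}
\State Root the tree at $\{r\}$ and find the sets $\Em(K)$ from the top down by Theorem~\ref{thm:main}(ii).
\State In a copy of $G$, delete the edges between $\Em(K)$ and $\Res(K)$ for all $K$.
\State Let $s_r$ be the product of \textsc{Size}$(G')$ over the remaining components $G'$.
\EndFor
\State {\bf return} $\sum_r s_r$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem~3 of \cite{GSKZ19}]\label{thm:time}
Let $G^*$ be an essential graph with $p$ vertices and maximum degree $\Delta$. Running Algorithm~\ref{alg:size} on its chain components gives $\Size(G^*)$ in $O(p^{\Delta+2})$ steps. The implied constant does not depend on $\Delta$.
\end{theorem}

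\section{Counting without a Degree Bound}\label{sec:all}

A DAG has one root, but it can have several ancestral maximal cliques. The labels account exactly for the excess.

\begin{lemma}\label{lem:euler}
Let $T$ be a proper clique tree of a UCCG $G$. In every $D\in\MEC(G)$, the number of ancestral nodes of $T$ is one more than the number of edges of $T$ with an ancestral label. Summing over $D$ gives
\begin{equation}\label{eq:signed}
\Size(G)=\sum_{K\in V(T)}A(K)-\sum_{KK'\in E(T)}A(K\cap K').
\end{equation}
\end{lemma}

The first assertion can also be derived from the two classical expressions for the standard imset of a decomposable model \cite{Stu05}. We prove it by deleting a sink. Each term of \eqref{eq:signed} is given by \eqref{eq:prod}, and the resulting recursion meets at most two blocks for each edge of $T$. This yields the polynomial-time theorem of \cite{WBL21}.

\begin{theorem}\label{thm:poly}
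For every essential graph $G^*$ with $p$ vertices, equations \eqref{eq:prod} and \eqref{eq:signed} give $\Size(G^*)$ in $O(p^3)$ steps.
\end{theorem}

\begin{example}
In Example~\ref{ex:1}, equation \eqref{eq:signed} reads $3!+3!-2!=10$. More generally, all labels of a $k$-tree on $n>k$ vertices have size $k$, so all blocks occurring in \eqref{eq:signed} are single vertices. The size is $(n-k)(k+1)!-(n-k-1)k!=k!\,(k(n-k)+1)$, which agrees with \cite[Proposition~3.5]{ES26}.
\end{example}

\section{Uniform Sampling from a MEC}

The sampler of \cite{GSKZ19} treats each chain component $G$ that has an edge as follows. It draws $r$ with probability $\Size(G^{(r)})/\Size(G)$, keeps the directed edges of $G^{(r)}$, and continues independently in each block. Its correctness and cost (Theorem~4 and Corollary~3 there) follow from the results above.

\begin{corollary}\label{cor:sample}
The output of this sampler is uniform on the MEC. For $\Delta\geq1$, it takes $O(\Delta p^{\Delta+2})$ steps with the counts of Theorem~\ref{thm:time}, and $O(\Delta p^4)$ steps with those of Theorem~\ref{thm:poly}. Here drawing a uniform integer counts as one step.
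\end{corollary}

\section{Conclusion}

Choosing a root in a chordal graph directs the edges between the blocks of its clique tree and leaves each block free. The emission condition is the test of whether two adjacent vertices lie in different parts, and the bounds for counting and sampling in bounded degree graphs follow from this description. Applied to maximal cliques and to separators, with opposite signs, the same description counts the DAGs of any MEC in polynomial time.

\begin{appendices}

\section{Proof of Lemma \ref{lem:root}}\label{app:first}

We may assume that $G$ has at least two vertices. Take $R=\{r\}$, list the vertices $v$ by non-decreasing depth of $K_v$, and direct all edges along the list. Then $r$ is a root. By \eqref{eq:top} the parents of each $v$ lie in the clique $K_v$, so this DAG is in $\MEC(G)$.

Every DAG has a root. If there were two, a shortest path between them would point inward at both ends, and so would contain $a\to b\leftarrow c$. A shortest path is induced, so this would be a v-structure. \qed

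\section{Proof of Lemma \ref{lem:block}}

Going down $T_H$ from $H$, each node keeps $\Sep(H)$ and adds only its own residual. Thus
\begin{equation}\label{eq:between}
\Sep(H)\subseteq\Sep(K)\subseteq K\subseteq\Sep(H)\cup B_H\qquad\text{for all }K\in T_H.
\end{equation}

(i) The cliques $K\setminus\Sep(H)$, for $K\in T_H$, have union $B_H$, and those of adjacent nodes intersect. So $G[B_H]$ is connected, and it is chordal as an induced subgraph of $G$.

Let $v\in B_H$, so that $K_v\in T_H$. The vertices of $\Sep(H)$ occur above $H$, so they are in earlier parts. By \eqref{eq:between} they lie in $\Sep(K_v)$, and hence are adjacent to $v$. Conversely, a neighbor of $v$ in an earlier part lies in $K_v$ by \eqref{eq:top}, and hence in $\Sep(H)$ by \eqref{eq:between}.

(ii) If $v\in B_H$, the inclusion is in \eqref{eq:between}. Conversely, if it holds, then $K_u$ and $K_v$ both contain $\Sep(H)\cup\{u\}$, and so does every label on the path between them. Since $K_u\in T_H$ and $u\notin\Sep(H)$, this path lies in $T_H$. Hence $v\in B_H$. \qed

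\section{Proof of Lemma \ref{lem:factor}}

For the \emph{only if} side, the restrictions of $D$ have no cycles or v-structures. Let $u$ and $v$ be adjacent, with $u$ in an earlier part than $v$. We show $u\to v$ by induction on the position of the part of $u$. If $u\in R$, this holds because $R$ is ancestral. Let $u\in B_H$. Then $u\in K_v$ by Lemma~\ref{lem:block}(i), so Lemma~\ref{lem:block}(ii) gives a vertex
\[
w\in\Sep(H)\setminus\Sep(K_v).
\]
By Lemma~\ref{lem:block}(i), $w$ is in an earlier part than $u$, is adjacent to $u$, and is not adjacent to $v$. By induction $w\to u$. Since $w\to u\leftarrow v$ would be a v-structure, $u\to v$.

For the \emph{if} side, no edge enters $R$. A directed cycle would have to stay in one part, so there is none. The parents of a vertex of $R$ lie in the clique $R$. The parents of $v\in B_H$ are the clique $\Sep(H)$ together with a clique inside $B_H$. These two cliques are completely joined by Lemma~\ref{lem:block}(i), so there is no v-structure.

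Equation \eqref{eq:prod} follows, as the clique $R$ has $|R|!$ acyclic orientations. \qed

\section{Proof of Theorem \ref{thm:main}}

(i) By Lemma~\ref{lem:factor}, the edges between parts point to the later part in $G^{(r)}$, and each block can carry any member of its own MEC. Either end of an edge inside a block can be made the root of that block by Lemma~\ref{lem:root}, so such an edge is undirected in $G^{(r)}$. By Lemma~\ref{lem:block}(i), the parts are therefore the chain components, and every $v\in B_H$ has parent set $\Sep(H)\subseteq\Sep(K_v)$ in $G^{(r)}$. This gives $\Em(K)=\Sep(H)$ for $K\in T_H$.

(ii) Both sides require $u\in\Sep(K_v)$, so assume this. Then $u$ is adjacent to $v$ and is not in a later part. Hence $u\to v\in G^{(r)}$ exactly when $u$ and $v$ are in different parts. For $u=r$ this always holds. For $u\in B_H$, Lemma~\ref{lem:block}(ii) says that it holds exactly when $\Em(K_u)=\Sep(H)\not\subseteq\Sep(K_v)$.

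(iii) Every node of $T_H$ other than $H$ has a separator strictly larger than $\Sep(H)$, so $K$ is a head by (i). Let $u\notin W$ be adjacent to $v\in W$. By \eqref{eq:top}, $u$ lies in $K_v$, which is at or below $K$, while $K_u$ is not. Hence $u\in\Sep(K)$. So the part of $u$ is earlier than $B_K$, that of $v$ is not, and $u\to v\in G^{(r)}$. \qed

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

Consider a call on a UCCG with $n\geq2$ vertices and degrees at most $\Delta$. The tree has at most $n$ nodes, each with at most $\Delta+1$ vertices, and one test of the emission condition takes $O(\Delta)$ steps. So the call takes $O(n\Delta^2)$ steps per root, apart from the recursive calls on blocks. Since $\Delta^2\le3\cdot2^{\Delta-1}\le3n^{\Delta-1}$, the total over all roots is at most $Cn^{\Delta+1}$ for an absolute constant $C$.

We show by induction on $\Delta$ that the whole call takes at most $Cn^{\Delta+2}$ steps. This is clear for $n=1$, which covers $\Delta=0$. For $n\ge2$, every vertex of $B_H$ is adjacent to the non-empty set $\Sep(H)$, so the degrees in $G[B_H]$ are at most $\Delta-1$. For each root, the sizes of the blocks add up to $n-1$. The cost is therefore at most
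\[
Cn^{\Delta+1}+n\cdot C(n-1)^{\Delta+1}\le Cn^{\Delta+1}+C(n-1)n^{\Delta+1}=Cn^{\Delta+2}.
\]
The chain components of $G^*$ are found in $O(p^2)$ steps, and their numbers of vertices add up to $p$. \qed

\section{Proof of Lemma \ref{lem:euler}}

We use induction on $|V(G)|$. If $T$ has one node, that node is $V(G)$, which is ancestral. Otherwise let $v$ be a sink of $D$. Its neighbors are its parents and form a clique. So $G-v$ is a UCCG, and $v$ lies in just one node $K$, which consists of $v$ and its parents. In particular, $v$ is in no label.

Delete $v$ from $D$ and from $K$. This does not change which nodes and labels are ancestral, because $v$ has no children and all its parents are in $K$. If $K\setminus\{v\}$ lies in no other node, we have a proper clique tree of $G-v$. Otherwise $K\setminus\{v\}$ lies in an adjacent node $K'$, and so equals the label of $KK'$. Contracting this edge into $K'$ removes one node and one edge carrying the same set. It changes no other label and leaves a proper clique tree of $G-v$. In both cases the difference of the two counts is unchanged, and it equals one by induction. \qed

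\section{Proof of Theorem \ref{thm:poly}}

Let $G$ be a chain component with $n$ vertices, and fix a proper clique tree $T$. For an ordered pair $e=(P,H)$ of adjacent nodes, let $S_e=P\cap H$. Let $T_e$ be the largest subtree containing $H$ whose labels strictly contain $S_e$, and let
\[
B_e=\bigcup_{K\in T_e}(K\setminus S_e).
\]
There are fewer than $2n$ such pairs. By \eqref{eq:between}, every block obtained by rooting $T$ at a node or at a label is one of the sets $B_e$.

Deleting $S_e$ from the nodes of $T_e$ gives a proper clique tree of $G[B_e]$. Indeed, the new nodes are pairwise incomparable cliques, and those containing a given set are still connected. It remains to see that every non-empty clique $X\subseteq B_e$ lies in one of them. Root $T$ at $P$ and choose $v\in X$ with $K_v$ deepest. Then $K_v\in T_e$, and $X\subseteq K_v$ by \eqref{eq:top}.

If $f$ is an ordered pair of adjacent nodes of $T_e$, then $S_f\supsetneq S_e$, so $T_f$ is a strictly smaller subtree of $T_e$. Deleting $S_e$ changes neither the inclusions between the labels of $T_e$ nor the sets $K\setminus S_f$. Hence the block that $f$ defines in the clique tree of $G[B_e]$ is again $B_f$.

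We can therefore use \eqref{eq:signed} and \eqref{eq:prod} to compute all values $\Size(G[B_e])$ in order of increasing size of $T_e$, and then $\Size(G)$. First tabulate the factorials, the strict inclusions between labels, and the trees $T_e$, in $O(n^3)$ steps. There are fewer than $2n$ evaluations of \eqref{eq:signed}, each with fewer than $2n$ terms. For each term, one top-down pass finds the heads and multiplies the stored values in $O(n)$ steps. The total is $O(n^3)$, and Proposition~\ref{prop:red} completes the proof. \qed

\section{Proof of Corollary \ref{cor:sample}}

By Lemma~\ref{lem:factor} and induction on $|V(G)|$, a member of $\MEC(G)$ with root $r$ is produced with probability
\[
\frac{\Size(G^{(r)})}{\Size(G)}\prod_{H\text{ head}}\frac1{\Size(G[B_H])}=\frac1{\Size(G)}.
\]
Uniformity on the whole MEC follows from Proposition~\ref{prop:red}. Degrees decrease in each recursive call, so there are at most $\Delta$ levels, and the graphs on one level are disjoint. On a graph with $n$ vertices, the values $\Size(G^{(r)})$ for all $r$ take $O(n^{\Delta+2})$ steps by Algorithm~\ref{alg:size}, or $O(n^4)$ steps by applying Theorem~\ref{thm:poly} to the blocks of each root. \qed

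\end{appendices}

\end{document}
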